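\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}^{n\times n}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mA}{\mathcal{A}}

\begin{document}

\title[Optimal Control in EIT: A Short Proof]{Electrical Impedance Tomography and Optimal Control: A Short Proof of Existence and Fr\'echet Differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abdulla, Bukshtynov and Seif formulated the inverse problem of Electrical Impedance Tomography (EIT) as an optimal control problem for the conductivity tensor and the electrode voltages. They proved that an optimal control exists and that the cost functional is Fr\'echet differentiable. We derive both theorems, with the gradient formula, from one identity for the difference of two potentials. The body is a bounded connected Lipschitz domain. The control set is nonempty, and its tensors are uniformly elliptic, bounded in $L_\infty\cap H^\epsilon$ for some $\epsilon>0$, and not necessarily symmetric. An averaged adjoint state represents the increment of the cost exactly, so continuity of the potential is enough for both theorems. The potential is never differentiated with respect to the control, and no weak limit is taken in the equation.
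\end{abstract}

\keywords{Electrical Impedance Tomography, PDE constrained optimal control, Fr\'echet differentiability, averaged adjoint state}

\maketitle

\section{Introduction and Problem Description}\label{sec:intro}

This paper gives a short proof of the two main theorems of \cite{ABS} on an optimal control model for the detection of tumors by EIT. The body is a bounded connected Lipschitz domain $Q\subset\RR^n$ with outward normal $\nu$. It carries disjoint electrodes $E_1,\dots,E_m\subset\partial Q$ of positive surface measure, with contact impedances $Z_l>0$. Its conductivity is a bounded measurable matrix $A=(a_{ij})_{i,j=1}^n$ such that, for a fixed $\mu>0$,
\begin{equation}\label{elliptic}
\xi\cdot A(x)\xi\ge\mu|\xi|^2\quad\text{for a.e. }x\in Q\text{ and all }\xi\in\RR^n.
\end{equation}
The potential $u$, the electrode voltages $U\in\RR^m$ and the electrode currents $I\in\RR^m$ are related by
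\begin{alignat}{2}
&-\operatorname{div}(A\nabla u)=0 &\qquad&\text{in }Q,\label{pde}\\
&\nu\cdot A\nabla u=0 &&\text{on }\partial Q\setminus\textstyle\bigcup_l E_l,\label{neumann}\\
&u+Z_l\,\nu\cdot A\nabla u=U_l &&\text{on }E_l,\quad l=1,\dots,m,\label{robin}\\
&\int_{E_l}\nu\cdot A\nabla u\,ds=I_l, &&l=1,\dots,m,\label{flux}
\end{alignat}
together with $\sum_l I_l=\sum_l U_l=0$.

\medskip
\noindent\textbf{Inverse EIT Problem:} \emph{From the impedances $Z_l$, the currents $I$ and the measured voltages $U^*$, determine $A$ and $u$ for which \eqref{pde}--\eqref{flux} hold with $U=U^*$.}
\medskip

The system \eqref{pde}--\eqref{flux} is the complete electrode model of \cite{CING}, whose well-posedness was established in \cite{SCI}. In \cite{ABS} the pair $(A,U)$ is a control, the state solves \eqref{pde}--\eqref{robin}, and the defect in \eqref{flux} is minimized. Discretization and computation for this formulation are studied in \cite{AS,AR}. The existence proof in \cite{ABS} extracts a weakly convergent sequence of states, uses compactness of their traces, passes to the limit in the equation for smooth test functions, and concludes by density and uniqueness. Differentiability has a separate proof. It treats $U$ through $m$ auxiliary problems, and $A$ through an expansion with two remainder terms.

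Other known results suggest a second route. For scalar conductivities, Dunlop and Stuart \cite[Proposition 2.7]{DS} proved that the potential is continuous under bounded convergence in measure; see also \cite[Theorem 2.7]{JSV}. Differentiability of the forward map goes back at least to \cite{KKSV}. Garde and Hyv\"onen \cite[Theorem 5.2]{GH} proved its analyticity for matrix conductivities by a Neumann series. For a related boundary map, \cite[Lemma 5.2]{C} obtains analyticity directly from that of operator inversion. Adapted to \eqref{pde}--\eqref{robin}, these arguments give the shortest earlier route that we know. It has four steps: prove continuity of the state, differentiate the solution operator, apply the chain rule, and eliminate the linearized state by means of the adjoint state.

In this paper only the first of those steps is kept. The other three are replaced by the three-line computation \eqref{computation}, which gives the increment of the cost exactly and in both controls at once. The same continuity estimate then yields existence when applied to the state, and differentiability when applied also to the adjoint state. Besides elementary measure theory and Hilbert space theory, we use only the textbook facts (F1)--(F3) of Section~\ref{sec:notations}.

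The individual devices are known, and our contribution is their combination into one short proof. The estimate \eqref{estimate} is obtained as in \cite{DS}, and its supremum norm version for $\delta U=0$ is in \cite{ABS}. The function $\varphi$ in \eqref{phi} is the averaged adjoint state of Sturm \cite{S}, which Laurain and Sturm \cite{LS} applied to shape derivatives in EIT. Testing one solution against another is the idea of Alessandrini's identity \cite{Al}. Reading a derivative from a continuous slope is Carath\'eodory's approach to differentiability \cite{AD}.

Section~\ref{sec:notations} fixes the notation, and Section~\ref{sec:problem} describes the control problem. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusions} contains the conclusions.

\section{Notations}\label{sec:notations}

\begin{itemize}
\item $L_p(Q)$ and $H^1(Q)$ are the real Lebesgue and Sobolev spaces, and $\eta_Q$ is the mean of $\eta$ over $Q$.
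\item $H^\epsilon(Q)=B_2^\epsilon(Q)$, $\epsilon>0$, is the usual Sobolev--Besov Hilbert space. For $0<\epsilon<1$ it is normed by
\[
\|f\|_{L_2(Q)}+\Big(\int_Q\int_Q\frac{|f(x)-f(y)|^2}{|x-y|^{n+2\epsilon}}\,dx\,dy\Big)^{1/2}.
\]
Any equivalent norm may be used below.
\item $\MM$ is the space of real $n\times n$ matrices, and $\mathscr L=L_\infty(Q;\MM)$. Its dual $\mathscr L'=\mathbf{ba}(Q;\MM)$ contains $L_1(Q;\MM)$.
\item $\mA$ is the set of $A\in\mathscr L$ satisfying \eqref{elliptic}. It is invariant under transposition.
\item For $v=(A,U)\in\mathscr L\times\RR^m$ we put $\|v\|=\|A\|_{L_\infty}+|U|$.
\end{itemize}
We use the following standard facts.
\begin{itemize}
\item[(F1)] (Lax--Milgram \cite{E}.) Let $B$ be a bounded bilinear form on a Hilbert space, with $B[\eta,\eta]\ge c\|\eta\|^2$ for some $c>0$. Then every bounded linear functional equals $B[u,\cdot]$ for exactly one $u$.
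\item[(F2)] (Trace and Poincar\'e inequalities \cite{N}.) For $\eta\in H^1(Q)$,
\[
\|\eta\|_{L_2(\partial Q)}\le C\|\eta\|_{H^1},\qquad \|\eta-\eta_Q\|_{H^1}\le C\|\nabla\eta\|_{L_2}.
\]
\item[(F3)] The embedding $H^\epsilon(Q)\subset L_2(Q)$ is compact. See \cite[Theorems 5.4 and 7.1]{DPV} for $\epsilon<1$; for $\epsilon\ge1$ this follows from Rellich's theorem. Remark~\ref{rem:compact} proves directly the case that we need.
\end{itemize}

\section{Optimal Control Problem}\label{sec:problem}

Define a map $\gamma:H^1(Q)\to\RR^m$, bounded by (F2), and a diagonal matrix $D$ by
\[
(\gamma\eta)_l=\frac1{Z_l}\int_{E_l}\eta\,ds,\qquad D=\operatorname{diag}\big(|E_l|/Z_l\big)_{l=1}^m.
\]
Let $u$ solve \eqref{pde}--\eqref{robin} for the control $v=(A,U)$. By \eqref{robin}, the defect in \eqref{flux} is the vector
\begin{equation}\label{residual}
r=DU-\gamma u-I,\qquad\text{that is,}\qquad r_l=\int_{E_l}\frac{U_l-u}{Z_l}\,ds-I_l.
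\end{equation}
Fix $\beta\ge0$ and $\epsilon,R>0$. \emph{Problem $\mJ$} is to minimize
\begin{equation}\label{cost}
\mJ(v)=|r|^2+\beta|U-U^*|^2
\end{equation}
over the convex set
\begin{multline*}
V_R=\Big\{(A,U)\in\big(\mA\cap H^\epsilon(Q;\MM)\big)\times\RR^m:\\
\sum_{l=1}^mU_l=0,\quad \|A\|_{L_\infty}+\|A\|_{H^\epsilon}+|U|\le R\Big\},
\end{multline*}
which we assume to be nonempty.

A variant in \cite{ABS} uses additional data. For $j=1,\dots,m$ let
\[
U^j=(U_j,\dots,U_m,U_1,\dots,U_{j-1}),
\]
and let $I^j\in\RR^m$ be given. Write $u^j$ and $r^j$ for the state and the defect obtained by replacing $(U,I)$ with $(U^j,I^j)$. \emph{Problem $\mK$} is to minimize over $V_R$ the functional
\[
\mK(v)=\sum_{j=1}^m|r^j|^2+\beta|U-U^*|^2.
\]

\section{Main Results}\label{sec:results}

For $A\in\mA$ and $u,\eta\in H^1(Q)$ put
\[
B_A[u,\eta]=\int_QA\nabla u\cdot\nabla\eta\,dx+\sum_{l=1}^m\frac1{Z_l}\int_{E_l}u\eta\,ds.
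\]

\begin{definition}
For $(A,U)\in\mA\times\RR^m$, the \emph{state} $u=u(A,U)\in H^1(Q)$ is the weak solution of \eqref{pde}--\eqref{robin}:
\begin{equation}\label{state}
B_A[u,\eta]=U\cdot\gamma\eta\qquad\text{for all }\eta\in H^1(Q).
\end{equation}
\end{definition}

\begin{definition}
The \emph{adjoint state} $\psi\in H^1(Q)$ at $v=(A,U)$ is the solution of
\begin{equation}\label{adjoint}
B_A[\eta,\psi]=-2r\cdot\gamma\eta\qquad\text{for all }\eta\in H^1(Q).
\end{equation}
\end{definition}

Since $B_A[\eta,\psi]=B_{A^T}[\psi,\eta]$, the adjoint state is itself a state, namely $\psi=u(A^T,-2r)$. Lemma~\ref{lem} therefore shows that both functions are well defined.

\begin{definition}
The functional $\mJ$ is \emph{Fr\'echet differentiable} at $v\in V_R$, with gradient $\mJ'(v)\in\mathscr L'\times\RR^m$, if
\[
\mJ(v+\delta v)-\mJ(v)=\langle\mJ'(v),\delta v\rangle+o(\|\delta v\|)
\]
as $\|\delta v\|\to0$ with $v+\delta v\in V_R$.
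\end{definition}

This implies differentiability in the stronger norm that also includes $\|\delta A\|_{H^\epsilon}$. Under the assumptions of Sections~\ref{sec:intro} and~\ref{sec:problem} we prove the following statements, which are Theorems 4.1 and 4.2 of \cite{ABS} and their corollaries.

\begin{theorem}[Existence of an Optimal Control]\label{thm:existence}
The functional $\mJ$ attains its infimum on $V_R$.
\end{theorem}

\begin{theorem}[Fr\'echet Differentiability]\label{thm:frechet}
The functional $\mJ$ is Fr\'echet differentiable at every $v=(A,U)\in V_R$, with remainder $O(\|\delta v\|^2)$. Its gradient belongs to $L_1(Q;\MM)\times\RR^m$ and is given by
\begin{equation}\label{gradient}
\mJ'(v)=\Big(-\big(\psi_{x_i}u_{x_j}\big)_{i,j=1}^n,\ \ 2Dr+\gamma\psi+2\beta(U-U^*)\Big).
\end{equation}
Let $e_k$ be the $k$th coordinate vector of $\RR^m$ and $w^k=u(A,e_k)$. Then the $k$th entry of the second component equals
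\begin{equation}\label{gradientU}
\sum_{l=1}^m2r_l\int_{E_l}\frac{\delta_{lk}-w^k}{Z_l}\,ds+2\beta(U_k-U_k^*).
\end{equation}
\end{theorem}

\begin{corollary}[Optimality Condition]\label{cor:opt}
Every minimizer $v_*$ of $\mJ$ on $V_R$ satisfies $\langle\mJ'(v_*),v-v_*\rangle\ge0$ for all $v\in V_R$.
\end{corollary}

\begin{corollary}[Problem $\mK$]\label{cor:K}
The functional $\mK$ attains its infimum on $V_R$ and is Fr\'echet differentiable there. Let $\psi^j=u(A^T,-2r^j)$, and let $\theta_{kj}\in\{1,\dots,m\}$ be congruent to $k-j+1$ modulo $m$. Then
\begin{align*}
\mK'_A(v)&=-\Big(\sum_{j=1}^m\psi^j_{x_p}u^j_{x_q}\Big)_{p,q=1}^n,\\
\mK'_{U_k}(v)&=\sum_{j,l=1}^m2r^j_l\int_{E_l}\frac{\delta_{l,\theta_{kj}}-w^{\theta_{kj}}}{Z_l}\,ds+2\beta(U_k-U^*_k).
\end{align*}
\end{corollary}

\begin{remark}
We have made three points in the statements of \cite{ABS} precise, in each case following the proofs given there.
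\begin{enumerate}
\item There $Q$ is described only as open and bounded. The proofs use trace and compactness theorems, connectedness, $|E_l|>0$ and $V_R\ne\emptyset$, so we have listed the corresponding hypotheses.
\item The Besov seminorm is printed there with the exponent $1+2\epsilon$ instead of $n+2\epsilon$. We regard this as a misprint. For $1+2\epsilon<n$ the printed space would be $L_2(Q)$, and the compact embedding used in \cite{ABS} would fail.
\item The weak adjoint equation is printed there with $B[\psi,\eta]$. The adjoint differential equation and the proof in \cite{ABS} use the order in \eqref{adjoint}. The two orders agree when $A$ is symmetric.
\end{enumerate}
\end{remark}

\begin{remark}
Formula \eqref{gradientU} is the one in \cite{ABS}. The equivalent formula \eqref{gradient} requires two elliptic problems to be solved, whereas a step of the gradient method in \cite{ABS} solves $m+2$.
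\end{remark}

\section{Proofs of the Main Results}\label{sec:proofs}

For two pairs $v=(A,U)$ and $\bar v=(\bar A,\bar U)$, a bar marks the quantities belonging to $\bar v$. We write $\delta A=\bar A-A$, $\delta u=\bar u-u$, and so on.

\begin{lemma}\label{lem}
For every $(A,U)\in\mA\times\RR^m$, problem \eqref{state} has exactly one solution. For any two such pairs,
\begin{gather}
B_{\bar A}[\delta u,\eta]=\delta U\cdot\gamma\eta-\int_Q\delta A\nabla u\cdot\nabla\eta\,dx\qquad\text{for all }\eta\in H^1(Q),\label{identity}\\
\|\delta u\|_{H^1}\le C\big(|\delta U|+\|\delta A\nabla u\|_{L_2}\big),\label{estimate}
\end{gather}
where $C$ depends only on $Q$, $\mu$, the electrodes and their impedances.
\end{lemma}

\begin{proof}
By (F2),
\[
|E_1|^{1/2}|\eta_Q|\le\|\eta\|_{L_2(E_1)}+\|\eta-\eta_Q\|_{L_2(E_1)}\le\|\eta\|_{L_2(E_1)}+C\|\nabla\eta\|_{L_2}.
\]
Together with the Poincar\'e inequality and \eqref{elliptic}, this gives
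\[
\|\eta\|_{H^1}^2\le C\big(\|\nabla\eta\|_{L_2}^2+\|\eta\|_{L_2(E_1)}^2\big)\le C'B_A[\eta,\eta],
\]
uniformly in $A\in\mA$. The form $B_A$ is bounded by (F2), so (F1) gives unique solvability. Subtracting
\[
B_{\bar A}[u,\eta]=U\cdot\gamma\eta+\int_Q\delta A\nabla u\cdot\nabla\eta\,dx
\]
from $B_{\bar A}[\bar u,\eta]=\bar U\cdot\gamma\eta$ gives \eqref{identity}. Taking $\eta=\delta u$ in \eqref{identity} gives \eqref{estimate}, by coercivity and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Let $v_k=(A^k,U^{(k)})\in V_R$ be a minimizing sequence. By (F3), along a subsequence $U^{(k)}\to U$, and $A^k\to A$ weakly in $H^\epsilon$ and a.e.\ in $Q$. Condition \eqref{elliptic} and $\sum_lU_l=0$ pass to the limit, and both norms of $A$ in the definition of $V_R$ are lower semicontinuous under this convergence. Hence $v=(A,U)\in V_R$.

Let $u=u(A,U)$. Since $|(A^k-A)\nabla u|\le CR|\nabla u|$, dominated convergence gives $\|(A^k-A)\nabla u\|_{L_2}\to0$. By \eqref{estimate}, $u(A^k,U^{(k)})\to u$ in $H^1(Q)$. Therefore $\mJ(v)=\lim\mJ(v_k)=\inf_{V_R}\mJ$.
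\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frechet}]
Fix $v\in V_R$ and let $\bar v=v+\delta v\in V_R$. Put
\begin{equation}\label{phi}
p=r+\bar r,\qquad\varphi=u(\bar A^T,-p),
\end{equation}
so that $B_{\bar A}[\eta,\varphi]=-p\cdot\gamma\eta$ for all $\eta\in H^1(Q)$. We use \eqref{residual}, then this equation with $\eta=\delta u$, and then \eqref{identity} with $\eta=\varphi$:
\begin{equation}\label{computation}
\begin{aligned}
|\bar r|^2-|r|^2&=p\cdot(D\,\delta U-\gamma\,\delta u)\\
&=Dp\cdot\delta U+B_{\bar A}[\delta u,\varphi]\\
&=(Dp+\gamma\varphi)\cdot\delta U-\int_Q\delta A\nabla u\cdot\nabla\varphi\,dx.
\end{aligned}
\end{equation}
Thus $\mJ(\bar v)-\mJ(v)=\langle G,\delta v\rangle$ exactly, with the slope
\[
G=\Big(-\big(\varphi_{x_i}u_{x_j}\big)_{i,j=1}^n,\ \ Dp+\gamma\varphi+\beta(U+\bar U-2U^*)\Big).
\]
By \eqref{estimate}, $p-2r=\delta r=O(\|\delta v\|)$. Applying \eqref{estimate} to the pairs $(A^T,-2r)$ and $(\bar A^T,-p)$, we get
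\[
\|\varphi-\psi\|_{H^1}\le C\big(|\delta r|+\|\delta A^T\nabla\psi\|_{L_2}\big)=O(\|\delta v\|).
\]
So $G$ differs from the right-hand side of \eqref{gradient} by $O(\|\delta v\|)$ in $L_1(Q;\MM)\times\RR^m$. This proves differentiability, with remainder $O(\|\delta v\|^2)$, and formula \eqref{gradient}. Finally, \eqref{state} and \eqref{adjoint} give
\[
(\gamma\psi)_k=B_A[w^k,\psi]=-2r\cdot\gamma w^k,
\]
which turns the second component of \eqref{gradient} into \eqref{gradientU}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:opt} and~\ref{cor:K}]
Since $V_R$ is convex, for $0<t\le1$ we have
\[
0\le\mJ(v_*+t(v-v_*))-\mJ(v_*)=t\langle\mJ'(v_*),v-v_*\rangle+O(t^2).
\]
Dividing by $t$ and letting $t\to0$ proves Corollary~\ref{cor:opt}.

Each term $|r^j|^2$ of $\mK$ is the functional \eqref{cost} with $\beta=0$ and $I=I^j$, evaluated at $(A,U^j)\in V_R$. Hence it converges along any sequence that converges as in the proof of Theorem~\ref{thm:existence}, and that proof applies to $\mK$. Theorem~\ref{thm:frechet} also applies to each term. Since $U_k$ occupies position $\theta_{kj}$ in $U^j$, summation over $j$ gives the stated gradient.
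\end{proof}

\begin{remark}\label{rem:compact}
The fact (F3) was used only to show that $f_k\to0$ in $L_2(Q)$, where $f_k$ is an entry of $A^k-A$. Here is the classical direct argument (compare \cite[Theorem 7.1]{DPV}). We know that $f_k\to0$ weakly in $H^\epsilon(Q)$. Also $|f_k|\le M$ for some $M$, because closed balls of $L_\infty$ are weakly closed in $L_2$. Let $Q_h$ be the union of the cubes $K\subset Q$ of a grid of side $h$. For $\epsilon<1$, the mean $f_K$ of a function $f$ over $K$ satisfies
\begin{align*}
\int_K|f-f_K|^2dx&=\frac1{2h^n}\int_K\int_K|f(x)-f(y)|^2\,dx\,dy\\
&\le Ch^{2\epsilon}\int_K\int_K\frac{|f(x)-f(y)|^2}{|x-y|^{n+2\epsilon}}\,dx\,dy.
\end{align*}
For $\epsilon\ge1$, the Poincar\'e inequality gives the bound $Ch^2\int_K|\nabla f|^2dx$ instead. The finitely many means $(f_k)_K$ tend to zero, so summing over $K$ gives
\[
\limsup_{k\to\infty}\|f_k\|_{L_2(Q)}^2\le Ch^{2\min(\epsilon,1)}+M^2|Q\setminus Q_h|.
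\]
The right-hand side tends to zero as $h\to0$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

On a bounded connected Lipschitz domain, with a nonempty control set $V_R$, both main theorems of \cite{ABS} follow from the identity \eqref{identity}.
\begin{itemize}
\item Testing it with $\delta u$ gives continuity of the state, and hence an optimal control. The $H^\epsilon$ bound serves only to extract an a.e.\ convergent sequence of tensors.
\item Testing it with $\varphi$ gives the exact increment of the cost. The same continuity estimate then gives Fr\'echet differentiability, jointly in $A$ and $U$, and the gradient formula.
\end{itemize}

\end{document}
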